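# From partial stabilization to multi-agent coordination on switching directed networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study heterogeneous nonlinear agents, each of which measures its own state and one weighted average of the outputs of its neighbours. The weights switch, the delays are bounded, and no controller states are exchanged. We assume only that every agent is locally partially stabilizable at constant output values, with suitable uniformity, and starts near rest. Each controller is designed from the model of that agent alone. The outputs stay near their initial convex hull, with a bound independent of the network, and converge to a common point whenever the network is uniformly connected. For autonomous agents satisfying a compactness condition, partial stabilizability is also necessary. For nonholonomic agents with compact internal variables, a Lie bracket condition of arbitrary order yields smooth dynamic feedback, with bounded and vanishing controls if there is no drift. For a class of constraints including Brockett's integrator, no continuous static time-periodic feedback that is idle at agreement gives both convergence and the convex hull bound.

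## 1 Introduction

Single integrators that move towards an average of their neighbours never leave their initial convex hull. They reach consensus on every uniformly connected directed network, without knowing its size, weights or switching law [2]. The nonlinear versions of this theorem [3, 4] require each agent to move into the convex hull of itself and its neighbours. A nonholonomic agent generally cannot do so, since motion along a Lie bracket requires a detour. Its neighbours see the detour and may follow it. Inertia and unstable zero dynamics cause the same difficulty.

Grushkovskaya and Zuyev [1] approached coordination through partial stabilization. Under a rank condition with first-order brackets, they constructed time-periodic controls that stabilize a part of the state. They deduced practical tracking of a moving leader that every follower observes directly, and proposed the general coordination problem under nonlinear controllability conditions for further study.

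Several other approaches are known. Rendezvous and formation laws on directed graphs exist for unicycles [5, 6]. Heterogeneous agents can be attached to reference generators that communicate with each other [7, 8]. Without such communication, results have been obtained under minimum-phase [9], small-gain [10] or passivity-type [11] assumptions. The protocol of [11] is close to ours in that its tuning is local. It concerns input-feedforward passive agents on a fixed strongly connected graph. Independence of the network is a real restriction: standard high-order consensus laws lose stability as certain networks grow [12].

The present paper has three results.

1. Partial stabilizability of the individual agents, in the uniform sense of Definition 1, suffices for coordination on all uniformly connected networks with bounded delays. It is necessary for autonomous agents under a compactness condition (Section 2.2).
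2. Nonholonomic agents with compact internal variables and a bracket condition of any order admit smooth coordinating controllers. If the controls are unrestricted, these agents reach consensus on every network on which single integrators do (Section 2.3).
3. For a class of nonholonomic constraints, continuous static time-periodic feedback that is idle at agreement cannot solve the problem (Section 2.4). Thus time dependence, which overcomes Brockett's obstruction [20] for a single driftless system [16], is not enough in networks.

The main device is a scalar controller state that bounds the detours of an agent. It grows only when a strictly convex function registers disagreement, and this restores an exact maximum principle. The proofs are in Section 3, and Section 4 contains examples.

We use several known ideas. Slowing a reference down to keep a tracking error small is the principle of reference governors [13]. Consensus inequalities are studied in [14], and convex functions absorb second-order errors in the theory of manifold-valued martingales [15]. Lemma 1 combines Coron's return method [16] with a standard strictification [18], and is related to the transverse functions of Morin and Samson [17]. Section 3.4 uses the arguments of Minty and Browder for monotone variational inequalities; see [19].

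*Basic notations.* We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean norm and inner product, $L_fV$ for the derivative of $V$ along $f$, and $S^1=\mathbb R/\mathbb Z$. For a closed convex set $K$, $\Pi_K$ is the nearest-point projection and $N_K(x)$ is the outer normal cone at $x$. Differential relations hold almost everywhere.

## 2 Main Results

### 2.1 Problem statement

An *agent* is a control system

$$\dot x=f(t,x,u),\qquad x=(y,z)\in\mathbb R^p\times Z,\quad u\in U\subseteq\mathbb R^m.\tag{1}$$

Here $Z$ is a manifold, possibly a point. The map $f$ is defined and continuous for all $u\in\mathbb R^m$ and is locally Lipschitz in $x$, locally uniformly in $(t,u)$. Controls are measurable and locally bounded.

We fix a continuous function $\omega(x)\ge0$ that measures the distance from rest, and put

$$\rho(x,y^*)=\|y-y^*\|+\omega(x).$$

The choice $\omega\equiv0$ gives the setting of [1], where $z$ is unrestricted. For a mechanical system, $\omega$ may be the norm of the velocity.

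**Definition 1.** The agent is *partially stabilizable* if for all $R,\Delta>0$ there is $\delta>0$, and then for every $\delta'>0$ there is $T\ge1$, with the following property. Whenever $t_0\ge0$, $\|y^*\|\le R$ and $\rho(x(t_0),y^*)\le\delta$, some control on an interval $[t_0,t_1]$ with $1\le t_1-t_0\le T$ achieves

$$\rho(x(t),y^*)\le\Delta\ \text{ on }[t_0,t_1],\qquad \rho(x(t_1),y^*)\le\delta'.$$

This is a local, open-loop condition. It holds with $\omega\equiv0$ if every set $\{y=y^*\}$ can be made $y$-asymptotically stable in the sense of [1, Definition 1], with constants locally uniform in $y^*$. The feedback need not be continuous in $x$ or $y^*$.

A *network* has finitely many nodes $i=1,\dots,N$. Node $i$ receives the signal

$$v_i(t)=\sum_{j=1}^N w_{ij}(t)\,y_j\big(t-\tau_{ij}(t)\big),\qquad w_{ij}\ge0,\quad\sum_jw_{ij}=1,\quad0\le\tau_{ij}\le\tau.\tag{2}$$

The weights and delays are measurable, $\tau$ is finite, and $y_j(t)=y_j(0)$ for $t<0$. Without delays, $v_i-y_i$ is the usual sum $\sum_jw_{ij}(y_j-y_i)$. A node is either an agent, with its own $f,Z,U,\omega$, or a *leader*, which has constant $y_i$, $w_{ii}=1$ and $\omega_i=0$.

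**Definition 2.** The network is *uniformly connected* if there are $T_0,\mu>0$ such that, for every $t\ge0$, the graph with the arcs

$$j\to i\quad\text{whenever}\quad\int_t^{t+T_0}w_{ij}(s)\,ds\ge\mu$$

has a root, that is, a node from which all nodes can be reached.

A *controller* is a causal rule that produces $u_i$ from $x_i$ and $v_i$. Let $K$ be the convex hull of $y_1(0),\dots,y_N(0)$, and let $d$ be its diameter.

**Problem 1.** Given $\varepsilon>0$, assign to each agent a controller and a set of admissible initial states $\{\omega(x)\le\delta_0(y)\}$, where $\delta_0$ is bounded away from zero on bounded sets. Both may depend only on $\varepsilon$ and on that agent. In every network, the solutions from admissible states must exist for all $t\ge0$ and satisfy:

- **(C1)** $\operatorname{dist}(y_i(t),K)+\omega_i(x_i(t))\le\varepsilon(1+d)$ for all $i$ and $t\ge0$.
- **(C2)** If the network is uniformly connected, then all $y_i(t)$ tend to one point $y^\infty$, and $\omega_i(x_i(t))\to0$.

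If $\omega\equiv0$, every initial state is admissible. If there is a leader, $y^\infty$ is its position. Formations with constant offsets are obtained by translating the outputs. The bound (C1) does not depend on $N$, the weights or the delays.

### 2.2 Coordinating control laws

Let $\eta=\min\{\varepsilon/3,1/100\}$ and

$$\phi(y)=\sqrt{1+\|y\|^2},\qquad D(v,r)=\phi(v)-\phi(r)-\langle\nabla\phi(r),v-r\rangle.$$

Then $0\le D(v,r)\le2\|v-r\|$. On each bounded set, $D(v,r)$ is at least a positive multiple of $\|v-r\|^2$.

Each agent runs the equations

$$\dot r=g\,(v-r),\qquad\dot\sigma=g\,\big(\eta D(v,r)-\sigma\big),\qquad r(0)=y(0),\quad\sigma(0)=\eta,\tag{3}$$

with a gain $g\in(0,1]$. Since $\dot\sigma\ge-\sigma$, the state $\sigma$ stays positive. The control $u$ will be chosen to maintain

$$\rho(x(t),r(t))\le\sigma(t).\tag{4}$$

In general this is possible only under a speed limit

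$$\|\dot r\|+|\dot\sigma|\le\Gamma(r,\sigma),\tag{5}$$

where $\Gamma$ is bounded away from zero on compact subsets of $\mathbb R^p\times(0,\infty)$.

**The gain.** Put $Q_n=\{\|r\|\le n,\ 1/n\le\sigma\le n\}$, and let $n(r,\sigma)$ be the least $n\ge1$ with $(r,\sigma)\in Q_n$. Given $\Gamma$, set $c_n=\min\{1,\inf_{Q_n}\Gamma\}$. Choose smooth positive functions $\gamma(\sigma)\le c_{n(0,\sigma)}$ and $\tilde\gamma(r)\le c_{n(r,1)}$. Since $n(r,\sigma)=\max\{n(0,\sigma),n(r,1)\}$, we have $\gamma\tilde\gamma\le\min\{1,\Gamma\}$. Define

$$g=\frac{\gamma(\sigma)\,\tilde\gamma(r)}{1+\sigma+\|v-r\|^2}.\tag{6}$$

Then $\|\dot r\|+|\dot\sigma|\le g\,(2\|v-r\|+\sigma)\le\gamma\tilde\gamma$, so (5) holds for every signal $v$.

**The control.** For a partially stabilizable agent, let $\delta_n$ correspond to $R=n$ and $\Delta=1/(2n)$ in Definition 1. We may take $\delta_n$ decreasing, with $\delta_n\le1/(n(n+1))$. Put $h_n=\delta_{n+1}/2$, let $T_n$ correspond to $\delta'=h_n$, and set

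$$\Gamma(r,\sigma)=\min\{h_l/T_l:\ 1\le l\le n(r,\sigma)+1\},\qquad\delta_0(y)=\delta_{n(y,\eta)}.\tag{7}$$

The agent has its own sampling instants $0=t_0<t_1<\dots$. At $t_k$ it computes $n=n(r(t_k),\sigma(t_k))$. It then applies a control from Definition 1 with $y^*=r(t_k)$, $R=n$, $\Delta=1/(2n)$ and $\delta'=h_n$. This control ends at $t_{k+1}\in[t_k+1,t_k+T_n]$. If a partially stabilizing feedback is available, the agent simply runs it with the set-point held at $r(t_k)$.

**Theorem 1.**

*(a) These controllers solve Problem 1 for all partially stabilizable agents.*

*(b) Conversely, let an agent be autonomous, and let the sets $\{\|y\|+\omega(x)\le R\}$ be compact. Suppose that for every $\varepsilon>0$ it has a controller that meets the requirements of Problem 1 whenever it observes a single leader, $v\equiv y^*$. Then it is partially stabilizable.*

**Remark 1.** The gains (6) may tend to zero, at unrelated rates for different agents. The effective weights $g_iw_{ij}$ therefore need not be uniformly connected, and (C2) does not follow from [2]. The second equation in (3) is what prevents the network from stalling.

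### 2.3 Smooth feedback for nonholonomic agents

Consider an agent with $\omega\equiv0$ and

$$\dot x=f_0(t,x)+\sum_{k=1}^mu_kf_k(x).\tag{8}$$

**Assumption 1.** The manifold $Z$ is compact without boundary, and $f_0,\dots,f_m$ are smooth. At every point, the $y$-components of $f_1,\dots,f_m$ and of all their iterated Lie brackets span $\mathbb R^p$.

No bound on the length of the brackets and no constant rank condition is imposed.

**Lemma 1.** *Let $f_1,\dots,f_m$ be smooth vector fields and $h$ a smooth function on a manifold $\mathcal M$. Suppose that at every point $L_Yh\ne0$ for some $Y$ in the Lie algebra generated by these fields. Then there is a smooth function $V(\theta,\zeta)$ on $S^1\times\mathcal M$ such that $|V-h|\le1/8$ and*

$$b=(\partial_\theta V,L_{f_1}V,\dots,L_{f_m}V)$$

*vanishes nowhere.*

Under Assumption 1, the lemma applies to $h=\|y-r\|^2/\sigma^2$ on $\mathcal M=\{(x,r,\sigma):y\ne r,\ \sigma>0\}$, with the fields acting on $x$ only. Take a smooth function $\chi$ that equals $0$ on $(-\infty,1/8]$ and $1$ on $[1/4,\infty)$. Add a controller state $\theta\in S^1$ with arbitrary initial value, and set

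$$(\dot\theta,u)=-\chi(h)\,\frac{b}{\|b\|^2}\,\big(L_{f_0}V+\partial_rV\,\dot r+\partial_\sigma V\,\dot\sigma\big).\tag{9}$$

Here $\dot r,\dot\sigma$ stand for the right-hand sides of (3). The expression extends smoothly by zero to $h=0$.

We compare the resulting network with the linear protocol

$$\dot\xi_i=\sum_jw_{ij}(t)\,\xi_j\big(t-\tau_{ij}(t)\big)-\xi_i.\tag{10}$$

The *history* of a solution at time $t$ consists of its values at all nodes on $[t-\tau,t]$. We call (10) *convergent* if, for every initial time and every continuous initial history, all $\xi_i$ tend to a common limit.

**Theorem 2.** *Let Assumption 1 hold.*

*(a) If $f_0=0$, then for every $\bar u>0$ there is a gain (6) for which the smooth time-invariant controller (3), (9) solves Problem 1 with $\|u\|\le\bar u$. On uniformly connected networks, $u(t)\to0$.*

*(b) For arbitrary $f_0$ and $U=\mathbb R^m$, the controller (3), (9) with $g\equiv1$ solves Problem 1.*

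*Agents as in (a), (b) and Theorem 1 may be mixed in one network. If all agents are as in (b), then on every network:*

1. *$\|y_i(t)-\xi_i(t)\|\le\varepsilon(1+d)$ for all $t\ge0$, where $\xi$ solves (10) with the same initial history.*
2. *If (10) is convergent, all $y_i$ tend to a common limit $y^\infty$.*
3. *If (10) divides the diameter of every history by at least $5$ over every interval of some fixed length $T\ge\tau+2$, then $\|y_i(t)-y^\infty\|\le4(1+d)\,2^{-t/T}$.*

In (b), the controls are not claimed to remain bounded as $t\to\infty$.

### 2.4 An obstruction for time-periodic feedback

The controllers above have memory. To see why, take $y=x\in\mathbb R^p$ and $\omega\equiv0$, and suppose that all velocities of the agent obey a constraint

$$\langle a(x),\dot x\rangle=0,\qquad\text{where}\quad a(x)\ne0,\quad\langle a(x)-a(x'),x-x'\rangle\le0\quad\text{for all }x,x',\tag{11}$$

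with $a$ continuous. Brockett's integrator is of this type (Section 4.1). Write the closed loop under a static feedback $u=k(t,x,v)$ as $\dot x=X(t,x,v)$.

**Theorem 3.** *Assume (11). Let $X$ be continuous and periodic in $t$, with $X(t,x,x)=0$. Suppose that, for each constant $v$, every maximal solution starting at $t=0$ exists for all $t\ge0$ and tends to $v$. Then, for every open ball $B$ and every $R>0$, some uniformly connected network of these agents, without delays and with all initial states in $B$, has a solution on which an agent reaches $\{\|x\|>R\}$.*

Such a feedback therefore cannot satisfy both (C1) and (C2), whatever the value of $\varepsilon$.

## 3 Proofs

### 3.1 Estimates for the network

A leader satisfies (3) and (4) with $r=y$, $\sigma=\eta e^{-t}$ and $g=1$, so it needs no separate treatment. We extend $r_i$ and $\sigma_i$ to $t<0$ by their initial values.

All our gains have the form $g_i=\gamma_i(\sigma_i)\,\kappa_i(r_i,\sigma_i,v_i)$, with both factors in $(0,1]$. The factor $\gamma_i$ is continuous for $\sigma>0$, and $\kappa_i$ is continuous and positive for $\sigma\ge0$.

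**Proposition 1.** *Let the differential equations in (3) hold on $[0,t^*)$ with such gains, with $\sigma_i(0)=\eta$ and $\|y_i-r_i\|\le\sigma_i$. Let $K_0$ be the convex hull of the points $r_i(0)$, and $d_0$ its diameter. Then*

$$\operatorname{dist}(r_i(t),K_0)+\sigma_i(t)\le\frac{\eta(1+2d_0)}{1-2\eta}.\tag{12}$$

*If $t^*=\infty$ and the network is uniformly connected, then all $r_i$ tend to a common limit and all $\sigma_i$ tend to zero.*

*Proof.* **Step 1: a maximum principle.** Let $\Psi$ be the family of functions

$$\psi(y)=(1-2\eta)\langle\nu,y\rangle+\eta D(y,c),\qquad\|\nu\|\le1,\quad c\in\mathbb R^p.$$

Each of them is convex and $1$-Lipschitz. Since $\psi-\eta\phi$ is affine,

$$\psi(v)-\psi(r)=\langle\nabla\psi(r),v-r\rangle+\eta D(v,r).$$

Put $W_i=\psi(r_i)+\sigma_i$. The Lipschitz bound gives $\psi(y_j)\le W_j$. From (3), (2) and convexity we obtain

$$\dot W_i=g_i\big(\psi(v_i)-W_i\big),\qquad\psi(v_i(t))\le\sum_jw_{ij}(t)\,W_j\big(t-\tau_{ij}(t)\big).\tag{13}$$

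It follows that

$$M_\psi(t)=\max_i\ \max_{s\in[t-\tau,t]}W_i(s)$$

is nonincreasing. Indeed, fix $t_0$, and let $e(t)$ be the maximum of $(W_i(s)-M_\psi(t_0))_+$ over all $i$ and $s\in[t_0,t]$. Where $W_i>M_\psi(t_0)$, we have $\dot W_i\le e(t)$. Hence $e(t)\le\int_{t_0}^te(s)\,ds$, and $e=0$ by Grönwall's inequality. This argument applies to any functions satisfying $\dot W_i\le g_i\big(\sum_jw_{ij}W_j(t-\tau_{ij})-W_i\big)$.

For $c\in K_0$, the inequality $W_i(t)\le M_\psi(0)$ gives

$$(1-2\eta)\Big(\langle\nu,r_i(t)\rangle-\max_{y\in K_0}\langle\nu,y\rangle\Big)+\sigma_i(t)\le2\eta d_0+\eta.$$

Maximizing over $\|\nu\|\le1$ proves (12).

Now let $t^*=\infty$. All $r_i,\sigma_i,y_i,v_i$ are bounded. Thus $\kappa_i$ is bounded away from zero, and so is $g_i$ on each set $\{\sigma_i\ge\lambda\}$ with $\lambda>0$.

**Step 2: a criterion for convergence.** Let $\Omega$ be the compact set of all limit points of $(r_i(t),\sigma_i(t))$ as $t\to\infty$, for all $i$. Then $M_\psi(\infty)=\max_\Omega(\psi(r)+\sigma)$. We claim that it suffices to prove:

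> $(\ast)$ One point $(r^*,\sigma^*)\in\Omega$ attains this maximum for every $\psi\in\Psi$.

Assume $(\ast)$. Taking $c=r^*$ and maximizing over $\nu$ gives

$$(1-2\eta)\|r-r^*\|+\sigma\le\sigma^*\quad\text{on }\Omega.\tag{14}$$

All limit points of $r_i$, $y_i$ and $v_i$ therefore lie within $2\sigma^*$ of $r^*$, so $\limsup\eta D(v_i,r_i)\le8\eta\sigma^*$.

Suppose $\sigma^*>0$. For large $t$ we then have $\dot\sigma_i\le-g_i\sigma^*/4$ whenever $\sigma_i\ge\sigma^*/2$, and $g_i$ is bounded away from zero there. Eventually $\sigma_i\le\sigma^*/2$ for all $i$, contrary to $(r^*,\sigma^*)\in\Omega$. Hence $\sigma^*=0$, and (14) gives $\Omega=\{(r^*,0)\}$.

**Step 3: agents with small $\sigma$ see little disagreement.** Let $\bar\sigma$ be an upper bound for all $\sigma_i$, and put

$$S_i(t)=\int_{\sigma_i(t)}^{\bar\sigma}\frac{ds}{s\,\gamma_i(s)}\ge0.$$

For some $c_0>0$,

$$\dot S_i=\kappa_i\Big(1-\frac{\eta D(v_i,r_i)}{\sigma_i}\Big)\le1-c_0\frac{\|v_i-r_i\|^2}{\sigma_i}.$$

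So the integral of $\sum_i\|v_i-r_i\|^2/\sigma_i$ over $[0,t]$ is $O(1+t)$. For each $H>0$ there are therefore a constant $C$ and times $t_k\to\infty$ with

$$\int_{t_k}^{t_k+H}\sum_i\frac{\|v_i-r_i\|^2}{\sigma_i}\,dt\le C.\tag{15}$$

Take $T_0,\mu$ from Definition 2, and set $T'=T_0+\tau$, $J=N2^{N^2}$ and $H=(J+1)T'$. For $l=0,\dots,J-1$, call $[t_k+lT'+\tau,\ t_k+(l+1)T']$ the $l$-th window. Definition 2 assigns a rooted graph to each window.

After passing to a subsequence, these $J$ graphs do not depend on $k$. One graph $G$ occurs in at least $N$ windows. Let $i_0$ be a root of $G$. Passing to a further subsequence, assume that $(r_{i_0},\sigma_{i_0})(t_k)\to(r^*,\sigma^*)$. These choices do not involve $\psi$.

**Step 4: propagation to the root.** Fix $\psi\in\Psi$. For $s\in[0,H]$ define

$$q_i^k(s)=M_\psi(t_k)-W_i(t_k+s),\qquad P_i^k(s)=M_\psi(t_k)-\psi\big(v_i(t_k+s)\big).$$

By Step 1 both are nonnegative, and $\dot q_i^k=g_i(P_i^k-q_i^k)$. Since $g_i\le1$, for $0\le s\le s'\le H$ we get

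$$q_i^k(s)\le e^Hq_i^k(s'),\qquad\int_0^{s'}g_iP_i^k\,ds\le(1+He^H)\,q_i^k(s').\tag{16}$$

*Claim.* Let $j\to i$ be an arc in window $l$. If $q_i^k((l+1)T')\to0$ along a subsequence, then $q_j^k(lT')\to0$ along it.

Put $s'=(l+1)T'$, fix $\lambda>0$, and split $[0,s']$ into two parts. On the part where $\sigma_i\ge\lambda$, the gain is bounded below, so the integral of $P_i^k$ tends to zero by (16). On the other part we use

$$P_i^k=q_i^k+\sigma_i+\psi(r_i)-\psi(v_i)\le q_i^k+\lambda+\|v_i-r_i\|.$$

By (15) and the Cauchy–Schwarz inequality, the integral of $\|v_i-r_i\|$ over that part is at most $\sqrt{CH\lambda}$. Hence

$$\limsup_k\int_0^{s'}P_i^k\,ds\le H\lambda+\sqrt{CH\lambda}.$$

Since $\lambda$ is arbitrary, these integrals tend to zero. On the other hand, integrating the inequality in (13) over window $l$ gives

$$\int_0^{s'}P_i^k\,ds\ge\mu\min_{[lT',s']}q_j^k\ge\mu e^{-H}q_j^k(lT').$$

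This proves the claim.

The maximum $M_\psi(t_k+H)$ is attained by some node $i$ at a time not earlier than $t_k+JT'$. Along a subsequence $i$ is fixed, and (16) gives

$$q_i^k(JT')\le e^H\big(M_\psi(t_k)-M_\psi(t_k+H)\big)\to0.$$

There is a path from $i_0$ to $i$ in $G$ with at most $N-1$ arcs. Follow it backwards, applying the claim in successively earlier windows with graph $G$, and (16) between them. We arrive at $q_{i_0}^k(0)\to0$. Thus $M_\psi(\infty)=\psi(r^*)+\sigma^*$, which is $(\ast)$. ∎

### 3.2 Proof of Theorem 1

**(a)** Consider one agent, and write $n_k=n(r(t_k),\sigma(t_k))$ at its sampling instants. We prove (4) by induction, together with

$$\rho(x(t_k),r(t_k))\le\delta_{n_k}.\tag{17}$$

For $k=0$, (17) is the admissibility of $x(0)$. Assume it for some $k$, and put $n=n_k$. Then the prescribed control exists.

Let $\mathcal B$ be the closed ball of radius $h_n$ about $(r,\sigma)(t_k)$ in the norm $\|r\|+|\sigma|$. For every $l$, the closed $h_l$-neighbourhood of $Q_l$ lies in $Q_{l+1}$. Since $h_l$ decreases, this gives $n-1\le n(r,\sigma)\le n+1$ on $\mathcal B$. By (7), $\Gamma\le h_n/T_n$ on $\mathcal B$. By (5), the pair $(r,\sigma)$ stays in $\mathcal B$ on $[t_k,t_{k+1}]$. As $h_n\le1/(2n)$, on this interval

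$$\rho(x(t),r(t))\le\frac1{2n}+\|r(t)-r(t_k)\|\le\frac1n-|\sigma(t)-\sigma(t_k)|\le\sigma(t).$$

At its end, $\rho(x,r)\le2h_n=\delta_{n+1}\le\delta_{n_{k+1}}$. This completes the induction.

A bounded time interval contains finitely many sampling instants of the whole network. Between consecutive ones, all $y_j$ are already determined, and (3) is an ordinary differential equation with a bounded measurable input. It has no finite escape, because $\|\dot r\|+|\dot\sigma|\le1$ and $\dot\sigma\ge-\sigma$. So the solution exists for all $t\ge0$.

Now apply Proposition 1 with $K_0=K$. The right-hand side of (12) is at most $3\eta(1+d)\le\varepsilon(1+d)$. Together with (4), this gives (C1) and (C2).

**(b)** Let $R>0$ and, without loss of generality, $\Delta\le1$. Take the controller for $\varepsilon=\Delta/4$. Choose $\delta\le\Delta/4$ so that all states with $\|y\|\le R+1$ and $\omega(x)\le\delta$ are admissible.

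The set of pairs $(x^0,y^*)$ with $\|y^*\|\le R$ and $\rho(x^0,y^*)\le\delta$ is compact. For each pair, place the leader at $y^*$. Then (C1) gives

$$\rho(x(t),y^*)\le\delta+\varepsilon(1+\delta)<\Delta.$$

Given $\delta'>0$, (C2) provides a time $t_1\ge1$ with $\rho(x(t_1),y^*)<\delta'$. By continuous dependence, the same open-loop control on $[0,t_1]$ achieves both inequalities for all nearby pairs. A finite subcover gives $T$. Since the agent is autonomous, these controls can be shifted to any initial time. ∎

### 3.3 Proofs of Lemma 1 and Theorem 2

*Proof of Lemma 1.* Choose a countable, locally finite cover of $\mathcal M$ by relatively compact open sets $O_\alpha$, on each of which $h$ varies by at most $1/16$. Choose compact sets $C_\alpha\subset O_\alpha$ that still cover $\mathcal M$.

Let $\zeta\in C_\alpha$, and let $\varphi$ be a cutoff that is supported in $O_\alpha$ and equals $1$ near $\zeta$. There are a finite composition $A$ of flows of the fields $\varphi f_1,\dots,\varphi f_m$ and an index $k$ such that

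$$L_{A^*f_k}h(\zeta)\ne0,$$

where $A^*$ denotes pull-back. Otherwise, differentiation at zero with respect to the flow times would show that $dh(\zeta)$ annihilates all $f_k$ and all brackets $[f_{i_1},[\dots,[f_{i_l},f_k]\dots]]$. These span the Lie algebra.

The inequality persists near $\zeta$, so finitely many such maps serve all of $C_\alpha$. We obtain a countable family $A_j$. Each $A_j$ is reached from the identity by running its flows one after another, and is undone by running them backwards. Perform the $j$-th round trip, smoothly parametrized, inside an arc $I_j\subset S^1$, the arcs being disjoint. Use the identity outside the arcs.

Near any point of $\mathcal M$ only finitely many round trips act. The result is therefore a smooth loop of diffeomorphisms $\Phi_\theta$ with

$$\partial_\theta\Phi_\theta=\Big(\sum_kc_k(\theta,\cdot)f_k\Big)\circ\Phi_\theta,\qquad|h\circ\Phi_\theta-h|\le\frac1{16},$$

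for some smooth functions $c_k$.

Put $Y_k=\Phi_\theta^*f_k$ and $\beta(\theta,\zeta)=\sum_k(L_{Y_k}h)^2$. By construction, $\bar\beta(\zeta)=\int_0^1\beta(\theta,\zeta)\,d\theta>0$. The function

$$F(\theta,\zeta)=\int_0^\theta\big(\beta(s,\zeta)-\bar\beta(\zeta)\big)\,ds$$

is smooth and $1$-periodic in $\theta$. Choose a smooth function $\lambda(\zeta)>0$ with

$$|\lambda F|\le\frac1{16},\qquad\sum_k\big(L_{Y_k}(\lambda F)\big)^2<\bar\beta.$$

To obtain it, multiply the members of a locally finite, compactly supported partition of unity by sufficiently small positive constants and add them. Define $V$ by

$$V(\theta,\Phi_\theta(\zeta))=h(\zeta)+\lambda(\zeta)F(\theta,\zeta).\tag{18}$$

Then $|V-h|\le1/8$.

Suppose that $b=0$ at $(\theta,\Phi_\theta(\zeta))$. Differentiating (18) along $Y_k$ gives $L_{Y_k}h=-L_{Y_k}(\lambda F)$, so $\beta<\bar\beta$. Differentiating (18) in $\theta$ gives

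$$\lambda(\beta-\bar\beta)=\partial_\theta V+\sum_kc_kL_{f_k}V=0.$$

This is a contradiction. ∎

*Proof of Theorem 2.* The closed-loop delay equations are measurable in time and locally Lipschitz in the history, so they have a unique local solution. Under (9), $\dot V=0$ whenever $h\ge1/4$. Since $h=0$ initially and $|V-h|\le1/8$, we have $h\le1/2$ as long as the solution exists. This gives (4).

By (12), the bound $\dot\sigma\ge-\sigma$ and the compactness of $Z$, the state stays in a compact set on bounded time intervals. The solution is therefore global, and Proposition 1 gives (C1) and (C2). The proposition uses only (3) and (4), so different types of agents may be mixed. This proves (b).

If $f_0=0$, then on $\{h\le1/2\}$ formula (9) gives

$$\|u\|\le C(r,\sigma)\big(\|\dot r\|+|\dot\sigma|\big),$$

with $C\ge1$ bounded on compact sets. Take the gain (6) for $\Gamma=\bar u\min\{1,\sigma\}/C$. Then $\|u\|\le\bar u\min\{1,\sigma\}$, which proves (a).

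Now let all gains equal $1$. By (13), $W$ is a subsolution of the scalar equation (10). Its difference with a solution is again a subsolution and obeys the maximum principle of Step 1.

**Assertion 1.** Let $d(t_0)$ be the diameter of the history of $r$ at $t_0$, and $s(t_0)$ the maximum of the history of $\sigma$. Let $\xi$ solve (10) from the history of $r$ at $t_0$. Apply the maximum principle to $W_i-(1-2\eta)\langle\nu,\xi_i\rangle$, with $c$ a point of that history, and maximize over $\nu$. This gives

$$\|r_i(t)-\xi_i(t)\|+\sigma_i(t)\le e_0:=\frac{2\eta\,d(t_0)+s(t_0)}{1-2\eta},\qquad t\ge t_0-\tau.\tag{19}$$

The case $t_0=0$ proves assertion 1.

**Assertion 2.** For a scalar history at $t_0$, let $\pi_{t_0}$ denote the common limit of the corresponding solution of (10). This functional is linear and is at most the maximum of the history. By comparison, $M_\psi(\infty)\le\pi_{t_0}(\psi(r)+\sigma)$. Hence, for $\psi_1,\dots,\psi_n\in\Psi$,

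$$\sum_lM_{\psi_l}(\infty)\le\max_i\ \max_{t\in[t_0-\tau,t_0]}\ \sum_l\big(\psi_l(r_i(t))+\sigma_i(t)\big).$$

Letting $t_0\to\infty$, we find a point of $\Omega$ that maximizes all $n$ functions $\psi_l(r)+\sigma$. The compact sets of maximizers thus have the finite intersection property. So $(\ast)$ holds, and Step 2 applies.

**Assertion 3.** Write $d_1=d(t_0)$ and $s_1=s(t_0)$, so that $e_0\le(d_1+50s_1)/49$. The solution $\xi$ stays in the convex hull of its initial history. By (19), $\|v_i-r_i\|\le d_1+2e_0$ for $t\ge t_0$. From (19) and (3), using $e^{-(T-\tau)}\le1/5$, we get

$$d(t_0+T)\le\frac{d_1}5+2e_0,\qquad s(t_0+T)\le\frac{s_1}5+\frac{d_1+2e_0}{50}.$$

For $E(t)=d(t)+10s(t)$ this yields

$$E(t_0+T)\le\frac{E(t_0)}5+\frac{d_1+12e_0}5\le\Big(\frac15+\frac14\Big)E(t_0)\le\frac{E(t_0)}2.$$

By (19), all output values after $t_0$ lie within $d_1+2e_0\le2E(t_0)$ of each other. Since $E(0)\le1+d$, the assertion follows by taking $t_0=T\lfloor t/T\rfloor$. ∎

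### 3.4 Proof of Theorem 3

Let $\mathcal R$ be the set of points that some agent reaches, at some time, in some delay-free network started in $B$. Any finite initial part of a switching law extends to a uniformly connected one, by using the complete graph afterwards. So it suffices to show that $\mathcal R$ is unbounded. Suppose that its closure $\mathcal K$ is compact.

**Step 1: $\mathcal K$ is convex, and $X$ does not point out of it.** An agent with $w_{ii}=1$ stands still. By taking disjoint unions of networks and then stopping all agents, we can occupy any finite list of points of $\mathcal R$ at all large times.

Let $x^0\in\mathcal R$ and $v\in\operatorname{conv}\mathcal R$. At any chosen phase of the period, we can give an agent at $x^0$ the constant signal $v$, formed from stopped agents. Hence every forward solution of $\dot x=X(t,x,v)$ from $x^0$, at any initial time, stays in $\mathcal R$. The solutions that start at time zero tend to $v$, so $v\in\mathcal K$. Thus $\mathcal K$ is convex. Moreover,

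$$\langle\nu,X(t,x,v)\rangle\le0\qquad\text{for all }t,\quad x,v\in\mathcal K,\quad\nu\in N_{\mathcal K}(x).\tag{20}$$

Otherwise, by continuity, $\langle\nu,\cdot\rangle$ would increase by a fixed positive amount along solutions whose initial points and signals lie in $\mathcal R$ close to $x$ and $v$. Some of these solutions would leave $\mathcal K$.

**Step 2: a convex subset of the boundary.** For every continuous map $A:\mathcal K\to\mathbb R^p$ there is a point with $A(x)\in N_{\mathcal K}(x)$. This follows from Brouwer's theorem for $x\mapsto\Pi_{\mathcal K}(x+A(x))$. Hence

$$\Sigma=\{x\in\mathcal K:\ a(x)\in N_{\mathcal K}(x)\}$$

is nonempty and compact. It lies in $\partial\mathcal K$ because $a\ne0$. For $x\in\mathcal K$,

$$x\in\Sigma\iff\langle a(x'),x'-x\rangle\le0\ \text{ for all }x'\in\mathcal K.\tag{21}$$

The forward implication follows from (11). For the converse, let $x'$ tend to $x$ along segments. The conditions in (21) are affine in $x$, so $\Sigma$ is convex.

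**Step 3: $X$ does not point out of $\Sigma$.** Let $x^0\in\Sigma$ and $c\in N_\Sigma(x^0)$. For $\lambda>0$ choose $x_\lambda\in\mathcal K$ with

$$a(x_\lambda)+\lambda(x^0+c-x_\lambda)\in N_{\mathcal K}(x_\lambda).\tag{22}$$

Pair this vector with $x^0-x_\lambda$. By (21), $\langle a(x_\lambda),x^0-x_\lambda\rangle\ge0$, and therefore

$$\|x_\lambda-x^0\|^2\le\langle c,x_\lambda-x^0\rangle.$$

As $\lambda\to0$, every limit point of $x_\lambda$ lies in $\Sigma$, where the right-hand side is nonpositive. So $x_\lambda\to x^0$.

Now insert the normal vector (22) into (20). The constraint (11) removes the term with $a$, which leaves $\langle x^0+c-x_\lambda,X(t,x_\lambda,v)\rangle\le0$. In the limit,

$$\langle c,X(t,x^0,v)\rangle\le0\qquad\text{for all }t\text{ and all }v\in\mathcal K.$$

**Step 4: a trapped solution.** Fix $v\in B$, an interior point of $\mathcal K$. By Peano's theorem, the equation $\dot x=X(t,\Pi_\Sigma x,v)$ has a global solution with $x(0)\in\Sigma$. By Step 3,

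$$\frac12\frac d{dt}\operatorname{dist}(x,\Sigma)^2=\langle x-\Pi_\Sigma x,X(t,\Pi_\Sigma x,v)\rangle\le0.$$

This solution stays in $\Sigma\subset\partial\mathcal K$. It therefore solves $\dot x=X(t,x,v)$ and does not tend to $v$, a contradiction. ∎

## 4 Examples

### 4.1 Brockett's integrator

Write $\bar x=(x_1,x_2)$ and $\bar x\wedge u=x_1u_2-x_2u_1$, and consider

$$\dot{\bar x}=u,\qquad\dot x_3=\bar x\wedge u,\qquad y=x\in\mathbb R^3.$$

Condition (11) holds with $a(x)=(x_2,-x_1,1)$, so Theorem 3 applies.

A dynamic controller can be written explicitly by using a transverse function as in [17] in place of (9). Put $\bar r=(r_1,r_2)$, $\alpha=\sigma(1+\|\bar r\|^2)^{-1/2}$ and $e=\alpha(\cos\theta,\sin\theta)$, and set

$$\dot\theta=\frac{\dot r_3-(\bar r+2e)\wedge\dot{\bar r}}{\alpha^2},\qquad u=\dot{\bar r}+\dot e.$$

Since $e\wedge\dot e=\alpha^2\dot\theta$, differentiation shows that the relations

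$$\bar x=\bar r+e,\qquad x_3=r_3+\bar r\wedge e$$

are preserved. They imply $\|x-r\|\le\sigma$. We choose $r(0)$ to satisfy them, which is possible because $\bar r\mapsto\bar x(0)-e$ is a contraction for $\sigma=\eta$. This moves $r(0)$ by at most $\eta$ from $x(0)$, and (12) still gives (C1).

A direct estimate yields

$$\|u\|\le\Big(3+\sigma+\frac{1+\|r\|^2}{\sigma}\Big)\big(\|\dot r\|+|\dot\sigma|\big).$$

With $\gamma=\sigma^2/(2+\sigma)^3$ and $\tilde\gamma=1/(1+\|r\|^2)$ in (6), we obtain $\|u\|\le\sigma/(2+\sigma)$. By Proposition 1, any number of these agents reach consensus from arbitrary initial states on every uniformly connected network. Their controls are bounded by $1$ and tend to zero.

### 4.2 A mixed team

The rolling disc considered in [1] has

$$f_1=(\cos x_3,\sin x_3,0,1)^\top,\qquad f_2=(0,0,1,0)^\top.$$

Take $y=(x_1,x_2)$ and regard $z=(x_3,x_4)$ as a point of a torus. The $y$-components of $f_1$ and $[f_1,f_2]$ span $\mathbb R^2$, so Theorem 2(a) applies.

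As a second type of agent, take

$$\dot y=u,\qquad\dot z=z-y,\qquad y,z\in\mathbb R^2,\quad\|u\|\le1,\quad\omega=\|z-y\|.$$

Its zero dynamics are unstable, and the input bound rules out global stabilization of its equilibria. Under the feedback $u=(y-y^*)+4(z-y)$, the pair $(y-y^*,z-y)$ obeys a linear system with all eigenvalues equal to $-1$. The input bound is respected when $\rho$ is small, so the agent is partially stabilizable.

Any mixture of the two types, with the second started near rest, therefore satisfies (C1) and (C2). Neither type needs to know that the other is present.

## 5 Conclusions

For autonomous agents satisfying the compactness condition of Theorem 1(b), Problem 1 is solvable exactly when each agent is partially stabilizable. Switching, bounded delays and the size of the network place no further demand on the agents. For nonholonomic systems with compact internal variables, a bracket condition on the output directions alone suffices. Theorem 3 shows that static time-periodic feedback cannot in general replace the dynamic controllers.

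The controllers use each agent's own state in a common frame, and the leaders are at rest. No convergence rate is asserted in Theorems 1 and 2(a). The best rate compatible with bounded controls remains open, as does the validity of Theorem 3 without the monotonicity in (11).

## References

[1] V. Grushkovskaya, A. Zuyev. Partial stabilization of nonholonomic systems with application to multi-agent coordination. arXiv:2003.11047, 2020.

[2] L. Moreau. Stability of continuous-time distributed consensus algorithms. arXiv:math/0409010, 2004.

[3] L. Moreau. Stability of multiagent systems with time-dependent communication links. *IEEE Trans. Automat. Control* 50, 2005.

[4] Z. Lin, B. Francis, M. Maggiore. State agreement for continuous-time coupled nonlinear systems. *SIAM J. Control Optim.* 46, 2007.

[5] Z. Lin, B. Francis, M. Maggiore. Necessary and sufficient graphical conditions for formation control of unicycles. *IEEE Trans. Automat. Control* 50, 2005.

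[6] A. Roza, M. Maggiore, L. Scardovi. A smooth distributed feedback for global rendezvous of unicycles. arXiv:1605.07982, 2016.

[7] P. Wieland, R. Sepulchre, F. Allgöwer. An internal model principle is necessary and sufficient for linear output synchronization. *Automatica* 47, 2011.

[8] A. Isidori, L. Marconi, G. Casadei. Robust output synchronization of a network of heterogeneous nonlinear agents via nonlinear regulation theory. *IEEE Trans. Automat. Control* 59, 2014.

[9] H. F. Grip, A. Saberi, A. A. Stoorvogel. Synchronization in networks of minimum-phase, non-introspective agents without exchange of controller states: homogeneous, heterogeneous, and nonlinear. *Automatica* 54, 2015.

[10] L. Zhu, Z. Chen, R. H. Middleton. A general framework for robust output synchronization of heterogeneous nonlinear networked systems. *IEEE Trans. Automat. Control* 61, 2016.

[11] A. V. Proskurnikov, M. Mazo Jr. Simple synchronization protocols for heterogeneous networks: beyond passivity. arXiv:1703.02937, 2017.

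[12] E. Tegling, B. Bamieh, H. Sandberg. Scale fragilities in localized consensus dynamics. arXiv:2203.11708, 2022.

[13] E. Garone, S. Di Cairano, I. Kolmanovsky. Reference and command governors for systems with constraints: a survey on theory and applications. *Automatica* 75, 2017.

[14] A. V. Proskurnikov, M. Cao. Differential inequalities in multi-agent coordination and opinion dynamics modeling. *Automatica* 85, 2017.

[15] M. Émery. *Stochastic Calculus in Manifolds.* Springer, 1989.

[16] J.-M. Coron. Global asymptotic stabilization for controllable systems without drift. *Math. Control Signals Systems* 5, 1992.

[17] P. Morin, C. Samson. Practical stabilization of driftless systems on Lie groups: the transverse function approach. *IEEE Trans. Automat. Control* 48, 2003.

[18] M. Malisoff, F. Mazenc. *Constructions of Strict Lyapunov Functions.* Springer, 2009.

[19] D. Kinderlehrer, G. Stampacchia. *An Introduction to Variational Inequalities and Their Applications.* Academic Press, 1980.

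[20] R. W. Brockett. Asymptotic stability and feedback stabilization. In *Differential Geometric Control Theory*, Birkhäuser, 1983.
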